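\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Klo}{\underline{K}}
\newcommand{\Kup}{\overline{K}}

\title{Sharp Minimax Risk of Deep Neural Networks\\ with General Layer Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU networks can estimate a $\beta$-H\"older regression function of $d$ variables at the minimax rate. The available risk bounds for fully connected networks describe an architecture by its depth and its largest width. We derive upper and lower bounds for the $L^2$ minimax risk that depend on the width of every layer. For networks with $L$ hidden layers and $T$ neurons per layer on average, the risk has exact order $n^{-2\beta/(2\beta+d)}+(T^2L^3\log T)^{-2\beta/d}$. This holds for all $T$ and $L$ above fixed constants, with no relation among $n,T,L$ and no restriction on the weights. The best known bound for equal widths has $L^2$ in place of $L^3$. The lower bounds rest on a new count of the sign patterns of a network. The same count gives the exact risk of equal-width networks whose weights may be exponentially large in the width.
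\end{abstract}

\section{Introduction}

Deep neural networks are now a standard tool for regression, and their statistical accuracy has been studied extensively; see \cite{sh20} and \cite{kl21}. A user of such a network must decide how many neurons to employ and how to distribute them over the layers. This paper determines how these decisions affect the attainable risk.

Suppose that $(Y_i,\bX_i)$, $i=1,\ldots,n$, are i.i.d. and satisfy
\begin{equation}\label{eq:model}
Y_i=f_0(\bX_i)+\epsilon_i,
\end{equation}
where $\bX_i\in\Omega=[0,1]^d$, the errors have mean zero and variance $\tau^2\in(0,\infty)$, and $f_0$ lies in the H\"older ball $\Lambda^\beta(F,\Omega)$. Write $\cF(L,\bp)$ for the ReLU networks with $L$ hidden layers of widths $\bp=(p_1,\ldots,p_L)$. Following \cite{lbs19}, we study
\begin{equation}\label{eq:goal}
R_n(\cF)=\inf_{\widehat f\in\cF}\ \sup_{f_0\in\Lambda^\beta(F,\Omega)}\ev_{f_0}\Big(\|\widehat f-f_0\|_{L^2}^2\,\Big|\,\mathbb X\Big),
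\end{equation}
where $\mathbb X=\{\bX_1,\ldots,\bX_n\}$ and $\widehat f$ ranges over the estimators with values in a network class $\cF$. Without this restriction the optimal rate is $\rho_n=n^{-2\beta/(2\beta+d)}$ \citep{st82}.

Existing results on (\ref{eq:goal}) concern equal widths, $\bp(T)=(T,\ldots,T)$. Theorem 1 of \cite{lbs19} states that, if $L,T\to\infty$ and $T\log T=o(n)$, then
\begin{equation}\label{eq:lbs}
R_n(\cF(L,\bp(T)))=O_P\Big(T^{-2\beta/d}+T/n+T^24^{-L/(d+\lceil\max(\beta,2)\rceil)}\Big).
\end{equation}
Approximation bounds have since been sharpened by \cite{yz20}, \cite{lsyz21}, \cite{syz22}, \cite{si23}, \cite{ob24} and \cite{ya25}. The strongest is due to \cite{na26}, who obtains uniform error $(T^2L^2\log T)^{-\beta/d}$ for every $\beta$, and deduces that least squares with bounded weights attains $\rho_n$. If $L$ layers and $TL$ neurons are available, no block of equal layers within this budget gives, by these results, an error of smaller order than $(T^2L^2\log(TL))^{-\beta/d}$. Lower bounds for unrestricted weights come from the VC-dimension estimates of \cite{bhlm19}. For the same budget they give $(T^2L^3\min\{T,\log(TL)\})^{-\beta/d}$.

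Our aim is to treat (\ref{eq:goal}) for general $\bp$ and to improve both sides. We construct networks in which the parameters of a layer each store a number of bits proportional to the sum of the logarithms of all later widths. We then prove a lower bound of a similar form. For $L$ layers and $TL$ neurons the two bounds agree, and the risk has exact order
\[
\rho_n+(T^2L^3\log T)^{-2\beta/d}.
\]
The main technical step in the lower bound removes the factor $\log L$ that earlier counting arguments pay at each layer. \cite{bhlm19} already observed that parameters near the input weigh more in their VC-dimension bound, and \cite{bv19} gave a capacity formula in terms of all the widths for threshold networks.

There are two byproducts. First, \cite{na26} proves that his rate is optimal for weights of size polynomial in $T$, and leaves open whether larger weights help when $\log L\gg\log T\gg1$. We show that weights up to $\exp(T^a)$ do not help, for any fixed $a$. We do not settle this question for unrestricted weights. Second, for bounded responses, least squares over the new architectures attains $\rho_n$ with no constraint on the weights.

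Section \ref{sec:prelim} fixes notation and Section \ref{sec:main} states the main results. Section \ref{sec:upper} constructs the networks. Section \ref{sec:lower} proves the lower bounds and completes the main proofs. Section \ref{sec:by} contains the byproducts. The Appendix proves a lemma on real zero sets and lists the main symbols.

\section{Preliminaries and Notation}\label{sec:prelim}

Let $\sigma(x)=\max(x,0)$ act coordinatewise, and put $\sigma_{\mathbf v}(\mathbf y)=\sigma(\mathbf y-\mathbf v)$. The class $\cF(L,\bp)$ consists of the functions
\[
f(\bx)=W_{L+1}\sigma_{\mathbf v_L}W_L\cdots\sigma_{\mathbf v_1}W_1\bx,\qquad W_\ell\in\R^{p_\ell\times p_{\ell-1}},\quad \mathbf v_\ell\in\R^{p_\ell},
\]
where $p_0=d$ and $p_{L+1}=1$. The networks of depth $L$ and average width at most $T$ form the class
\[
\cG(L,T)=\bigcup\{\cF(L,\bp):p_1+\cdots+p_L\le TL\}.
\]
Let $N_\ell=(p_{\ell-1}+1)p_\ell$ and $N=N_1+\cdots+N_{L+1}$. Thus $N$ is the number of parameters when an output shift is also allowed. Our bounds use the quantities
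\begin{align*}
\Klo_s(\bp)&=\sum_{\ell=s+2}^{L}N_\ell\Big(1+\sum_{j=\ell+1}^L\log p_j\Big),\qquad 1\le s\le L-2,\\
\Kup(\bp)&=N\log N+\sum_{\ell=1}^{L}N_\ell\sum_{j=\ell}^{L}\log\frac{ep_jN}{N_\ell}.
\end{align*}

Fix $\beta,F>0$, and set $k=\lceil\beta\rceil-1$ and $\gamma=\min(\beta,1)$. The ball $\Lambda^\beta(F,\Omega)$ consists of the functions with
\[
\sum_{|\alpha|\le k}\|\partial^\alpha f\|_{\sup}+\sum_{|\alpha|=k}\sup_{\bx\ne\bx'}\frac{|\partial^\alpha f(\bx)-\partial^\alpha f(\bx')|}{\|\bx-\bx'\|_2^{\beta-k}}\le F.
\]
We write $\|\cdot\|_{L^2}$ for the $L^2$ norm under the design distribution and $\|\cdot\|$ for the $L^2$ norm under Lebesgue measure on $\Omega$. The approximation error of a class is
\[
\cE(\cF)=\sup_{f\in\Lambda^\beta(F,\Omega)}\inf_{g\in\cF}\|f-g\|.
\]
The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O_P$ may depend on the fixed parameters of the model. They never depend on $n$, $L$, $T$ or $\bp$.

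\section{Minimax Estimation under General Architectures}\label{sec:main}

We keep the design condition of \cite{lbs19}.

\begin{assumption}\label{A0}
The predictors have a density $Q$ with $c_0^{-1}\le Q\le c_0$ on $\Omega$, and the errors are independent of the predictors.
\end{assumption}

\begin{theorem}\label{thm:general}
Let Assumption \ref{A0} hold. There is an integer $p_*$, depending only on $\beta$ and $d$, with the following properties.
\begin{enumerate}
\item[(i)] If $p_1,\ldots,p_L\ge p_*$ and $1\le s\le L-2$, then
\[
R_n(\cF(L,\bp))=O_P\Big(\rho_n+\Klo_s(\bp)^{-2\beta/d}+(p_1\cdots p_s)^{-\gamma}\Big).
\]
\item[(ii)] If the errors are normal, then for all $n$, $L$, $\bp$ and $\mathbb X$,
\[
R_n(\cF(L,\bp))\gtrsim\rho_n+\Kup(\bp)^{-2\beta/d}.
\]
\end{enumerate}
\end{theorem}

The three terms in (i) come from the noise, from the amount of information that the network can store, and from the precision with which its first $s$ layers read the input. For equal widths, $s=\lfloor L/2\rfloor$ and $L$ above a constant, they reduce to $\rho_n+(T^2L^2\log T)^{-2\beta/d}$. This special case implies (\ref{eq:lbs}), since $\rho_n\le T^{-2\beta/d}+T/n$, and it agrees with the approximation rate of \cite{na26}.

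We say that $R_n(\cF)$ has \emph{exact order} $\Delta$ if $R_n(\cF)=O_P(\Delta)$ and if, under normal errors, $R_n(\cF)\gtrsim\Delta$ for every $\mathbb X$.

\begin{theorem}\label{thm:budget}
Let Assumption \ref{A0} hold. There are $T_0$ and $L_0$, depending only on $\beta$ and $d$, such that for all $T\ge T_0$ and $L\ge L_0$ the risk $R_n(\cG(L,T))$ has exact order
\begin{equation}\label{eq:exact}
n^{-\frac{2\beta}{2\beta+d}}+\big(T^2L^3\log T\big)^{-\frac{2\beta}{d}}.
\end{equation}
It is attained by the single architecture $\bp^*$ in which layers $\lfloor L/2\rfloor+1$ and $\lfloor L/2\rfloor+2$ have width $\lfloor TL/4\rfloor$ and all other layers have width $\lfloor T/2\rfloor$.
\end{theorem}

In this range, $U=TL$ neurons in $L$ layers can therefore attain $\rho_n$ if and only if $U^2L\log(U/L)\gtrsim n^{d/(2\beta+d)}$. The two parts of Theorem \ref{thm:general} also match for every architecture whose widths vary regularly.

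\begin{corollary}\label{cor:regular}
Let Assumption \ref{A0} hold, fix $a\ge1$, and put $U=p_1+\cdots+p_L$. Suppose that $a^{-1}\le p_{\ell+1}/p_\ell\le a$ for $1\le\ell<L$, that $p_1,\ldots,p_L\ge\max(p_*,U^{1/a})$, and that $L\ge\lceil 8a\beta/(d\gamma)\rceil+2$. Then, with constants that may depend on $a$, the risk $R_n(\cF(L,\bp))$ has exact order
\[
\rho_n+\Big(\log U\sum_{\ell=1}^L(L+1-\ell)p_\ell^2\Big)^{-2\beta/d}.
\]
\end{corollary}

The bounds need not match for other architectures. This happens, for instance, when the first two layers hold almost all the parameters.

\section{Construction of the Networks}\label{sec:upper}

In this section we prove Theorem \ref{thm:general}(i). A pilot estimator reduces the problem to approximation. We then describe a H\"older function by a string over a finite alphabet. Each pair of adjacent layers stores part of the string, and the later layers decode it.

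\subsection{Reduction Through a Pilot Estimator}

Fix a smooth $\psi:\R^d\to[0,1]$ with support in $(0,1)^d$ and $\psi=1$ on $[1/4,3/4]^d$. There is a constant $c_1\in(0,1]$ such that, for every integer $M\ge1$, all the functions
\begin{equation}\label{eq:bumps}
f_\omega(\bx)=c_1M^{-\beta}\sum_{\nu\in\{0,\ldots,M-1\}^d}\omega_\nu\psi(M\bx-\nu),\qquad\omega_\nu\in\{-1,1\},
\end{equation}
belong to $\Lambda^\beta(F,\Omega)$.

\begin{lemma}\label{lem:reduction}
Under Assumption \ref{A0}, $R_n(\cF)=O_P(\rho_n+\cE(\cF)^2)$ uniformly over nonempty classes $\cF\subset L^2(\Omega)$. Under normal errors, $R_n(\cF)\gtrsim\rho_n+\cE(\cF)^2$ for every $\mathbb X$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Let $\widehat f_{\rm pilot}$ be the least squares tensor product spline of order $\lceil\max(\beta,2)\rceil$ with knot spacing of order $n^{-1/(2\beta+d)}$. By Lemma 7 of \cite{lbs19},
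\[
\sup_{f_0\in\Lambda^\beta(F,\Omega)}\ev_{f_0}\big(\|\widehat f_{\rm pilot}-f_0\|_{L^2}^2\,\big|\,\mathbb X\big)=O_P(\rho_n).
\]
Fix a dense sequence in $\cF$. Let $\widehat f_{\rm net}$ be its first element whose $\|\cdot\|$-distance to $\widehat f_{\rm pilot}$ is within $1/n$ of the infimum over $\cF$. Then
\[
\|\widehat f_{\rm net}-f_0\|\le2\|\widehat f_{\rm pilot}-f_0\|+\cE(\cF)+1/n.
\]
The two norms are equivalent, so the upper bound follows.

Every estimator with values in $\cF$ has maximal risk at least $c_0^{-1}\cE(\cF)^2$. Next take $M=\lceil n^{1/(2\beta+d)}\rceil$ in (\ref{eq:bumps}). At least half of the open cells contain at most $2n/M^d$ design points each. Flipping the sign of such a cell changes the conditional law of the responses by a Kullback--Leibler divergence of at most $4c_1^2/\tau^2$. Assouad's lemma \citep[Theorem 2.12]{ts09}, applied to these cells, gives $R_n(\cF)\gtrsim M^{-2\beta}\asymp\rho_n$.
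\end{proof}

\subsection{Gated Networks and Slab Maps}

It is convenient to work with discontinuous units first. A \emph{gated unit} outputs $y\,1\{t\ge0\}$, where $y$ and $t$ are affine functions of the preceding layer. We say that a layer \emph{computes} every affine function of its units.

\begin{proposition}\label{prop:gate}
Let $g$ be computed by the last of $L$ gated layers, where layer $\ell$ has between $1$ and $p_\ell/3$ units. Then $g$ lies in the $L^2(\mu)$-closure of $\cF(L,\bp)$ for every Borel probability measure $\mu$ on $\Omega$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:gate}]
Replace each unit by $\sigma(\lambda^2t+\lambda+y)-\sigma(\lambda^2t+\lambda)$, and use one further neuron for the constant in the output. This gives $g_\lambda\in\cF(L,\bp)$. For fixed $(t,y)$ the replacement equals $y\,1\{t\ge0\}$ once $\lambda$ is large. By induction over the layers, for each $\bx$ we have $g_\lambda(\bx)=g(\bx)$ once $\lambda$ is large. The replacement is at most $|y|$ in absolute value, so $\sup_\lambda\|g_\lambda\|_{\sup}<\infty$. Dominated convergence completes the proof.
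\end{proof}

A map $\Psi$ between Euclidean spaces is a \emph{slab map with $q$ slabs} if there are an affine function $t$, called the selector, and thresholds $-\infty=t_0<t_1<\cdots<t_q=\infty$ such that $\Psi$ equals an affine map $\Psi^{(i)}$ on $\{t_i\le t<t_{i+1}\}$. Let $\cP$ be the space of polynomials of degree at most $k$ in $d$ variables, and put $E=\dim\cP+4$. All slab maps below act between spaces of dimension less than $E$. The second claim of the next result is a version of the two-layer interpolation method of \cite{syz19} and \cite{ddfhp22}.

\begin{proposition}\label{prop:slab}
A slab map with at most $q$ slabs is computed by one gated layer of $Eq$ units. A slab map with at most $qq'$ slabs is computed by two gated layers of $Eq$ and $Eq'$ units.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:slab}]
The first claim follows from
\begin{equation}\label{eq:telescope}
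\Psi=\Psi^{(0)}+\sum_{i\ge1}\big(\Psi^{(i)}-\Psi^{(i-1)}\big)1\{t-t_i\ge0\}.
\end{equation}
For the second, subdivide to get exactly $qq'$ slabs, and form $q$ groups of $q'$ consecutive slabs. Given the input $z$, let the first layer consist of the coordinates of $(1,z)\,1\{t(z)\ge t_{jq'}\}$, $0\le j<q$. This layer computes every function that is affine on each group. Within a group, $\Psi$ has a representation (\ref{eq:telescope}) with $q'$ terms. The value and the gate of the $i$th term are affine on each group, so the first layer computes both. Hence one second-layer unit for each term and each output coordinate serves all the groups at once.
\end{proof}

\subsection{Encoding by Polynomial Increments}

The class $\cF(L,\bp)$ is invariant under scalar multiples and under affine changes of the input. We may therefore take $F=1$ and move $\Omega$ to $[1/3,2/3]^d$. By Whitney's extension theorem \citep[Chapter VI, Theorem 4]{stein70} and a smooth cutoff, the target $f$ then extends to $\R^d$ with support in $[1/4,3/4]^d$ and with H\"older norm bounded in terms of $\beta$ and $d$.

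Let $M\ge8$ be a power of two. For an integer $I\ge0$, let $\nu(I)\in\{0,\ldots,M-1\}^d$ list its $d$ lowest digits in base $M$, the lowest first. The cell containing $\bx\in[0,1)^d$ has index $I(\bx)=\sum_{j=1}^d\lfloor Mx_j\rfloor M^{j-1}$.

The idea of recording only the changes between neighbouring Taylor polynomials goes back to \cite{kt59}. It was brought to networks by \cite{yz20}, and \cite{na26} stores finite differences along a flattened grid. We use the following form.

\begin{lemma}\label{lem:code}
There is a finite set $\Xi\subset\cP$, containing $0$ and depending only on $\beta$ and $d$, with the following property. For every $f$ and $M$ as above there are $g_I\in\cP$, $0\le I<M^d$, with uniformly bounded coefficients, such that $|f(\bx)-g_{I(\bx)}(\bx)|\lesssim M^{-\beta}$ on $[0,1)^d$ and
\begin{equation}\label{eq:increment}
g_I(\bx)-g_{I-1}(\bx)=M^{-\beta}\xi_I(M\bx-\nu(I)),\qquad\xi_I\in\Xi,\quad 1\le I<M^d.
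\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Define
\[
g_I(\bx)=M^{-\beta}\sum_{|\alpha|\le k}\Big\lfloor M^{\beta-|\alpha|}\frac{\partial^\alpha f(\nu(I)/M)}{\alpha!}\Big\rfloor(M\bx-\nu(I))^\alpha.
\]
In powers of $\bx-\nu(I)/M$, its coefficients differ from the Taylor coefficients by at most $M^{|\alpha|-\beta}\le1$. They are therefore bounded. Taylor's theorem also gives $|f(\bx)-g_I(\bx)|\lesssim M^{-\beta}$ whenever $\|M\bx-\nu(I)\|_\infty\le2$.

Let (\ref{eq:increment}) define $\xi_I$. Its coefficients are integers, because translation by an integer vector preserves this property. If the first digit of $\nu(I)$ is positive, then cells $I-1$ and $I$ are adjacent. Both polynomials then approximate $f$ on cell $I$, so $|\xi_I|\lesssim1$ on $[0,1]^d$. Only finitely many integer polynomials in $\cP$ satisfy this bound. If the first digit is zero, then $\nu(I)/M$ and $\nu(I-1)/M$ both lie outside the support of $f$, and $\xi_I=0$.
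\end{proof}

We write $A=|\Xi|$ and put $g_I=\xi_I=0$ for $I\ge M^d$.

\subsection{Network Approximation of the Encoded Function}

The first $s$ layers find the cell of $\bx$ and an approximate evaluation functional. We identify the dual space $\cP^*$ with $\R^{\dim\cP}$ through the values on the monomials. Put $b_j=\lceil\frac12\log_2p_j\rceil$ and $b=b_1+\cdots+b_s$.

\begin{lemma}\label{lem:front}
Let $p_*$ be large enough, and let $M\le2^b$ be a power of two. Then $s$ gated layers, of at most $p_j/3$ units each, compute a pair $(I(\bx),\phi_\bx)\in\R\times\cP^*$ on $[0,1)^d$ such that $|\phi_\bx(g)-g(\bx)|\lesssim2^{-b}$ for every monomial $g\in\cP$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:front}]
The $i$th powers of linear forms with positive coefficients span the homogeneous polynomials of degree $i$. Indeed, a functional that annihilates them yields a polynomial in the coefficients that vanishes on an open set. We can thus fix convex combinations $w_1,\ldots,w_J$ of the coordinates, including the coordinates themselves, whose powers of orders $0,\ldots,k$ span $\cP$.

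Let $w\in[0,1)$ be the value of one of these forms, and let $\bar w$ be its binary expansion truncated after the digits read so far. We maintain the state
\[
\big(w-\bar w,\ \lfloor M\bar w\rfloor,\ \bar w,\ \bar w^2,\ldots,\bar w^k\big),
\]
starting from $\bar w=0$. Layer $j$ reads $b_j$ further digits, which add some $\delta$ to $\bar w$. The value of $\delta$ is determined by which of $2^{b_j}$ intervals contains $w-\bar w$. For fixed $\delta$ the new state is an affine function of the old one. For the powers this is the binomial theorem. For the second entry it holds because $\bar w$ and $\delta$ occupy different binary places, so that $\lfloor M(\bar w+\delta)\rfloor=\lfloor M\bar w\rfloor+\lfloor M\delta\rfloor$.

Each update is thus a slab map, and the $J$ updates together need at most $JE2^{b_j}\le2JE\sqrt{p_j}\le p_j/3$ units. After $s$ layers, $|w-\bar w|\le2^{-b}$ and $\lfloor M\bar w\rfloor=\lfloor Mw\rfloor$. This gives $I(\bx)$. To define $\phi_\bx$, expand each monomial in a fixed way in powers of $w_1,\ldots,w_J$, and replace each form by its truncation.
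\end{proof}

The next lemma is the main constructive step. Its decoder is a form of bit extraction \citep{bmm98,bhlm19}, a technique first used for approximation by \cite{yar18}.

\begin{lemma}\label{lem:approx}
Let $p_1,\ldots,p_L\ge p_*$ and $1\le s\le L-2$. For every $f\in\Lambda^\beta(F,\Omega)$ and every Borel probability measure $\mu$ on $\Omega$,
\[
\inf_{g\in\cF(L,\bp)}\int(f-g)^2d\mu\lesssim\Klo_s(\bp)^{-2\beta/d}+(p_1\cdots p_s)^{-\gamma}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
We normalize $f$ as in Lemma \ref{lem:code} and proceed in four steps.

\emph{Step 1: assigning cells to layers.} For $s<j\le L$ put
\[
q_j=\Big\lfloor\frac{p_j}{12E}\Big\rfloor,\qquad r_j=\Big\lfloor\frac{\log q_j}{\log(2A)}\Big\rfloor,\qquad S_j=r_{j+1}+\cdots+r_L,
\]
with $S_L=r_{L+1}=0$. For large $p_*$ we have $q_j\ge2A$, $q_j\asymp p_j$ and $r_j\asymp\log p_j$. Let $D_\ell$ be the largest power of two not exceeding $S_\ell+1$.

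Starting from $0$, lay out consecutive intervals of integers, called runs. For $\ell=s+2,\ldots,L$ in turn, take $q_{\ell-1}q_\ell-2$ runs of length $D_\ell$ and assign them to layer $\ell$. Their total length is
\[
\Gamma=\sum_{\ell=s+2}^L(q_{\ell-1}q_\ell-2)D_\ell\gtrsim\Klo_s(\bp).
\]
Let $M$ be the largest power of two with $M\le\min(2^b,\Gamma^{1/d})$, so that the runs contain every cell index. If $M<8$, the asserted bound is at least a positive constant, and the zero network suffices. Assume $M\ge8$. The lengths are nonincreasing powers of two, so a run of length $D_\ell$ starts at a multiple $I_0$ of $D_\ell$. Adding $t<D_\ell$ to $I_0$ causes no binary carry, and hence
\begin{equation}\label{eq:carry}
\nu(I_0+t)=\nu(I_0)+\nu(t),\qquad0\le t<D_\ell.
\end{equation}

\emph{Step 2: decoders.} Put $D=D_{s+2}$. Layer $j\ge s+3$ is responsible for the positions $S_j<t\le S_{j-1}$ within a run. Enumerate the strings in $\Xi^{r_j}$ as $(\xi^{c}_t)_{S_j<t\le S_{j-1}}$, $0\le c<A^{r_j}$. Consider states $(\kappa,i,\phi,y)\in\R\times\R\times\cP^*\times\R$. If $\lfloor\kappa+i\rfloor=Dc+i'$ with integers $0\le c<A^{r_j}$ and $0\le i'<D$, set
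\[
\Psi_j(\kappa,i,\phi,y)=\Big(DA^{r_{j+1}}(\kappa-Dc),\ i,\ \phi,\ y+\sum_{S_j<t\le\min(i',S_{j-1})}\phi\big(\xi^c_t(\cdot-\nu(t))\big)\Big).
\]
For each $c$, the range of summation grows with $i'$ and takes at most $r_j+1$ values. Extend the first and last pieces to the remaining values of $\kappa+i$. Then $\Psi_j$ is a slab map with selector $\kappa+i$ and at most $(r_j+1)A^{r_j}\le q_j$ slabs. Note that $\Psi_j(0)=0$.

\emph{Step 3: tables.} Consider a run of layer $\ell$ that starts at $I_0$. For $j>\ell$, let $c_j$ be the number of the string $(\xi_{I_0+t})_{S_j<t\le S_{j-1}}$, and define
\[
\kappa_{L+1}=0,\qquad\kappa_j=Dc_j+\frac{\kappa_{j+1}}{DA^{r_{j+1}}}.
\]
Backward induction gives
\begin{equation}\label{eq:key}
Dc_j\le\kappa_j<Dc_j+1\le DA^{r_j}.
\end{equation}
For $I_0\le I<I_0+D_\ell$ and $\phi\in\cP^*$, put
\[
\Theta_\ell(I,\phi)=\big(\kappa_{\ell+1},\ I-I_0,\ \phi',\ \phi(g_{I_0})\big),\qquad\phi'(\xi)=M^{-\beta}\phi\big(\xi(M\cdot-\nu(I_0))\big).
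\]
This is affine in $(I,\phi)$. Put $\Theta_\ell=0$ when $I$ lies before or after the runs of layer $\ell$. Then $\Theta_\ell$ is a slab map with selector $I$ and $q_{\ell-1}q_\ell$ slabs.

\emph{Step 4: assembly.} The first $s$ layers compute $z=(I(\bx),\phi_\bx)$ by Lemma \ref{lem:front}. Every later layer $j$ has at most four parts, each of at most $Eq_j\le p_j/12$ units by Proposition \ref{prop:slab}. They are a copy of $z$, the first layer of $\Theta_{j+1}$, the second layer of $\Theta_j$, and the layer of $\Psi_j$. Parts that have not been defined are omitted. Layer $j\ge s+2$ thus computes $V_j$, where
\[
V_{s+2}=\Theta_{s+2}(z),\qquad V_j=\Psi_j(V_{j-1})+\Theta_j(z).
\]
The output $g(\bx)$ is the last coordinate of $V_L$.

Suppose that $I(\bx)=I_0+i$ lies in a run of layer $\ell$ that starts at $I_0$. Then $V_j=0$ for $j<\ell$, $V_\ell=\Theta_\ell(z)$, and $V_j=\Psi_j(V_{j-1})$ for $j>\ell$. By induction and (\ref{eq:key}), for $j>\ell$ the map $\Psi_j$ receives the first coordinate $\kappa_j$ and finds $c=c_j$ and $i'=i$. Since $i\le D_\ell-1\le S_\ell$, every position $1,\ldots,i$ is handled exactly once. By (\ref{eq:increment}) and (\ref{eq:carry}),
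\[
g(\bx)=\phi_\bx(g_{I_0})+\sum_{t=1}^iM^{-\beta}\phi_\bx\big(\xi_{I_0+t}(M\cdot-\nu(I_0+t))\big)=\phi_\bx(g_{I(\bx)}).
\]
Lemmas \ref{lem:code} and \ref{lem:front} now give, at every $\bx$,
\[
|f(\bx)-g(\bx)|\lesssim M^{-\beta}+2^{-b}\lesssim\Gamma^{-\beta/d}+2^{-\gamma b}.
\]
Since $2^{2b}\ge p_1\cdots p_s$, the result follows from Proposition \ref{prop:gate}.
\end{proof}

Theorem \ref{thm:general}(i) follows from Lemmas \ref{lem:reduction} and \ref{lem:approx}.

\section{Lower Bounds Through Sign Patterns}\label{sec:lower}

For a class $\cF$ and $\varepsilon\ge0$, let $\Pi(\cF,m,\varepsilon)$ be the least number with the following property. For any $(\bx_i,y_i)\in\Omega\times\R$, $1\le i\le m$, there is a set $\Sigma\subset\{-1,1\}^m$ of at most this size such that every $f\in\cF$ has an $\omega\in\Sigma$ with $\omega_i(f(\bx_i)-y_i)\ge-\varepsilon$ for all $i$.

The layer-by-layer count of \cite{bhlm19} pays up to $N\log L$ at each layer, for two reasons. The relevant ratio $m/N$ is at least of order $L$, and the inputs to the neurons have degree up to $L$ in the parameters. We deal with the first by showing that only $N$ of the $m$ points need to be followed through the layers. We deal with the second by using that these polynomials are affine in the parameters of each single layer.

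\subsection{Counting Cells of Parameters}

In this subsection $\theta\in\R^N$ is split into arbitrary blocks of sizes $N_\ell$, and all polynomials have degree at most $r\ge1$ in each block. Put
\[
\mathcal B=(2r)^N\prod_\ell(N/N_\ell)^{N_\ell}\le(2rN)^N.
\]

\begin{lemma}\label{lem:components}
The common real zero set of finitely many such polynomials has at most $\mathcal B$ connected components.
\end{lemma}

The proof is in the Appendix. The next lemma adapts the perturbation argument of \cite{wa68} to cells that are defined by different families of polynomials. Charging a cell to a few defining constraints is also familiar from \cite{cs89}.

\begin{lemma}\label{lem:cells}
Let $\cQ_1,\ldots,\cQ_Z$ be finite sets of such polynomials. Suppose that the cells $\{\theta:g(\theta)>0\text{ for all }g\in\cQ_z\}$ are nonempty and pairwise disjoint. Let $\mathcal S$ be the family of sets of size at most $N$ that are contained in some $\cQ_z$. Then $Z\le\mathcal B|\mathcal S|$.
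\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cells}]
Choose numbers $\eta_g>0$, $g\in\bigcup_z\cQ_z$, so small that every set $C_z=\{g\ge\eta_g\text{ for all }g\in\cQ_z\}$ is nonempty. The image of a polynomial map $\R^N\to\R^{N+1}$ is a null set. We may therefore also require that no $N+1$ of the equations $g=\eta_g$ have a common solution.

Write $V(S)=\{g=\eta_g\text{ for all }g\in S\}$. For each $z$, take a maximal $S\subset\cQ_z$ with $V(S)\cap C_z\ne\emptyset$. Then $S\in\mathcal S$. By maximality, the remaining inequalities are strict on $V(S)\cap C_z$. This set is thus open and closed in $V(S)$, and it contains a connected component of $V(S)$. The sets $C_z$ are disjoint, so $S$ and this component determine $z$. Now apply Lemma \ref{lem:components}.
\end{proof}

Consider $m$ procedures that share the parameter $\theta$. In round $j=1,\ldots,L+1$, each procedure observes the signs of $p_j$ polynomials at $\theta$. These polynomials may depend on the procedure and on the signs that it has itself observed earlier. The polynomials of round $j$ involve only the blocks in a fixed nonempty set $\mathcal J_j$. We call $\theta$ \emph{strict} if no observed value is zero. The list of all signs observed at a strict $\theta$ is a \emph{record}.

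\begin{lemma}\label{lem:records}
If $p_1+\cdots+p_{L+1}\le N$, then the number $Z$ of records satisfies
\[
\log Z\le N\log(2e^2rmN)+\sum_{j=1}^{L+1}\sum_{\ell\in\mathcal J_j}N_\ell\log\frac{4erp_jN}{N_\ell}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:records}]
First let $m\le N$, and fix the signs of the rounds before $j$. Round $j$ then involves at most $Np_j$ fixed polynomials in $N'=\sum_{\ell\in\mathcal J_j}N_\ell$ variables. These polynomials and their negatives have at most $(2eNp_j/N')^{N'}$ subsets of size at most $N'$. By Lemma \ref{lem:cells} in $\R^{N'}$, the number of their sign vectors without zeros is at most
\[
\Big(\frac{2eNp_j}{N'}\Big)^{N'}(2r)^{N'}\prod_{\ell\in\mathcal J_j}\Big(\frac{N'}{N_\ell}\Big)^{N_\ell}=\prod_{\ell\in\mathcal J_j}\Big(\frac{4erp_jN}{N_\ell}\Big)^{N_\ell}.
\]
Let $Z_0$ be the product of these bounds over $j$. Any $N$ or fewer procedures have at most $Z_0$ records.

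Now let $m>N$. For a record $z$, let $\cQ_z$ consist of the polynomials observed along $z$, each multiplied by its recorded sign. By induction over the rounds, the cell of $\cQ_z$ is exactly the set of strict $\theta$ with record $z$. These cells are nonempty and disjoint.

A subset of $\cQ_z$ of size at most $N$ comes from some $N$ of the procedures. It is determined by three choices: the $N$ procedures, the restriction of $z$ to them, and at most $N$ of the at most $N^2$ polynomials that they observe. The restriction is itself a record of these $N$ procedures. Therefore
\[
|\mathcal S|\le\binom mN Z_0(eN)^N\le(e^2m)^NZ_0,
\]
and Lemma \ref{lem:cells} gives $Z\le(2e^2rmN)^NZ_0$.
\end{proof}

\begin{lemma}\label{lem:growth}
There is an absolute constant $C$ such that, for all $L$, $\bp$ and $m$,
\[
\log\Pi(\cF(L,\bp),m,0)\le N\log m+C\Kup(\bp).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:growth}]
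Allow an output shift, and let block $\ell$ consist of the $N_\ell$ parameters of layer $\ell$. Procedure $i$ evaluates the network $f_\theta$ at $\bx_i$. In round $j\le L$ it observes the arguments of $\sigma$ in layer $j$, with each earlier $\sigma$ replaced by the identity or by zero according to the observed sign. In the last round it observes $f_\theta(\bx_i)-y_i$ in the same way. These polynomials are affine in each block, and round $j$ involves blocks $1,\ldots,j$. Lemma \ref{lem:records} with $r=1$ gives $\log Z\le N\log m+C\Kup(\bp)$.

Each of the finitely many possible polynomials is nonconstant, since it contains the shift of its own neuron. Strict parameters are therefore dense. As $f_\theta(\bx_i)$ is continuous in $\theta$, any network can be perturbed to a strict one without changing the sign of a nonzero $f_\theta(\bx_i)-y_i$. The last-round signs of the records can thus serve as $\Sigma$.
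\end{proof}

\subsection{From Sign Patterns to Risk}

The following step is standard; compare \cite{afgm22} and \cite{si23}. Recall the constant $c_1$ from (\ref{eq:bumps}).

\begin{lemma}\label{lem:lower}
Let $K\ge1$, and suppose that
\begin{equation}\label{eq:condition}
\log\Pi(\cF,m,c_1m^{-\beta/d}/3)\lesssim K\log(em/K)\quad\text{for all }m\ge K.
\end{equation}
Then $\cE(\cF)\gtrsim K^{-\beta/d}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Take $M=\lceil(CK)^{1/d}\rceil$, $m=M^d$ and $h=c_1M^{-\beta}$. Here the constant $C\ge5$ is so large that $\log\Pi(\cF,m,h/3)\le m/8$. Suppose that each $f_\omega$ in (\ref{eq:bumps}) has a $g_\omega\in\cF$ with $\|g_\omega-f_\omega\|^2\le2^{-d-6}h^2$.

For $u\in[1/4,3/4]^d$, call $\nu$ bad if $|g_\omega((\nu+u)/M)-h\omega_\nu|>h/2$. For uniformly distributed $u$ and $\omega$, the expected number of bad $\nu$ is at most $m/16$. Hence, for some $u$, at least half of the $\omega$ have at most $m/8$ bad indices. Take the set $\Sigma$ for the points $(\nu+u)/M$ and thresholds zero. Each of these $\omega$ is within Hamming distance $m/8$ of $\Sigma$. By Hoeffding's inequality, a Hamming ball of this radius contains a fraction at most $e^{-9m/32}$ of the cube. Thus $1/2\le e^{m/8-9m/32}$, which is false for $m\ge5$. We conclude that $\cE(\cF)^2\ge2^{-d-6}h^2$.
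\end{proof}

We can now complete the proofs of the results in Section \ref{sec:main}.

\begin{proof}[Proof of Theorem \ref{thm:general}(ii)]
Put $K=\Kup(\bp)$. Since $N\log N\le K\lesssim N^3$, we have $N\log m\lesssim K\log(em/K)$ for $m\ge K$. Lemma \ref{lem:growth} therefore gives (\ref{eq:condition}). Apply Lemmas \ref{lem:lower} and \ref{lem:reduction}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:budget}]
Put $K=T^2L^3\log T$ and $s=\lfloor L/2\rfloor$. Take $T_0=\max(2p_*,6)$ and $L_0=\max(8,\lceil72\beta/(d\gamma)\rceil)$. The architecture $\bp^*$ has at most $TL$ neurons. The term $\ell=s+2$ alone gives $\Klo_s(\bp^*)\gtrsim K$. Moreover,
\[
(p_1^*\cdots p_s^*)^{-\gamma}\le T^{-\gamma L/6}\le T^{-6\beta/d}\,2^{-\gamma L/12}\lesssim(TL)^{-6\beta/d}\le K^{-2\beta/d}.
\]
Theorem \ref{thm:general}(i) now gives the upper bound.

For the lower bound, let $p_1+\cdots+p_L\le TL$. The inequality of arithmetic and geometric means gives $\sum_j\log p_j\le L\log T$ and $\sum_\ell\sqrt{N_\ell}\lesssim TL$. In particular $N\lesssim T^2L^2$. Since $\log x\le\sqrt x$,
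\[
\sum_\ell N_\ell\log(N/N_\ell)\le\sqrt N\sum_\ell\sqrt{N_\ell}\lesssim T^2L^2.
\]
It follows that
\begin{equation}\label{eq:Kup}
\Kup(\bp)\lesssim T^2L^2\big(\log(TL)+L\log(eT)+L\big)\lesssim K.
\end{equation}
There are at most $2^{TL}$ such vectors $\bp$. By Lemma \ref{lem:growth}, for $m\ge K$,
\[
\log\Pi(\cG(L,T),m,0)\lesssim TL+T^2L^2\log m+K\lesssim K\log(em/K).
\]
Lemmas \ref{lem:lower} and \ref{lem:reduction} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regular}]
Put $K=\log U\sum_\ell(L+1-\ell)p_\ell^2$ and $s=\lceil8a\beta/(d\gamma)\rceil$. We have $\log p_j\asymp\log N\asymp\log U$ and $N_\ell\asymp p_\ell^2$ for $2\le\ell\le L$. Also $N_1\lesssim p_1^2$ and $N_{L+1}\lesssim p_L^2$. Thus $\Kup(\bp)\lesssim K$. Each of the first $s+1$ terms of $K$ is at most a constant times the term $\ell=s+2$, so $\Klo_s(\bp)\gtrsim K$. Finally, $K\le U^4$ gives $(p_1\cdots p_s)^{-\gamma}\le U^{-8\beta/d}\le K^{-2\beta/d}$. Apply Theorem \ref{thm:general}.
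\end{proof}

\section{Large Weights and Least Squares}\label{sec:by}

We first return to equal widths. Let $\cF_B(L,T)$ consist of the networks in $\cF(L,\bp(T))$ whose weights and shifts lie in $[-B,B]$. The metric entropy of this class is of order $T^2L^2\log(TB)$ at the relevant scales \citep{ob24}. This is the reason that entropy arguments give sharp lower bounds only for $B$ polynomial in $T$. The next theorem replaces $B$ by $\log(eB)$.

\begin{theorem}\label{thm:weights}
Let Assumption \ref{A0} hold. For $T\ge\max(d,2)$, $L\ge1$ and $B\ge1$, with a constant free of $B$,
\begin{equation}\label{eq:weights}
\cE(\cF_B(L,T))\gtrsim\big(T^2L^2\log(T\log(eB))\big)^{-\beta/d}.
\end{equation}
Moreover, fix $a>0$, and let $T$ and $L$ exceed constants depending only on $\beta$ and $d$. If $\max(1,\sqrt dF)\le B\le\exp(T^a)$, then $R_n(\cF_B(L,T))$ has exact order $\rho_n+(T^2L^2\log T)^{-2\beta/d}$, with constants that may depend on $a$.
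\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
Put $K=T^2L^2\log(T\log(eB))$, and note that $N\lesssim T^2L$. If $\log B>L$, then $\Kup(\bp(T))\lesssim T^2L^2\log(TL)\le K$, and (\ref{eq:weights}) follows from the proof of Theorem \ref{thm:general}(ii). Assume that $\log B\le L$.

\emph{Step 1: lowering the degree.} Let $\varepsilon\in(0,1)$, and put
\[
\delta=T^{-L},\qquad G=(2B(T+1))^{L+1},\qquad r=\Big\lceil\frac{\log(2G^2/\varepsilon)}{L\log T}\Big\rceil.
\]
Choose a $\delta$-net of $[-B,B]^N$ in the supremum norm, with at most $(3B/\delta)^N$ points. For a net point $\theta_0$, modify the procedures in the proof of Lemma \ref{lem:growth} by replacing each polynomial $g$ with its Taylor polynomial $\widetilde g$ of total degree $r$ at $\theta_0$. The signs of the $\widetilde g$ now decide which activations are replaced by the identity and which by zero.

Apart from the constants $y_i$, every $g$ is bounded by $G$ for complex parameters of modulus at most $2B$. Let $\theta\in[-B,B]^N$ satisfy $\|\theta-\theta_0\|_\infty\le\delta$. Cauchy's estimate for $\zeta\mapsto g(\theta_0+\zeta(\theta-\theta_0)/\delta)$ on the unit disc gives
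\[
|g(\theta)-\widetilde g(\theta)|\le G\sum_{i>r}\delta^i\le G\delta^r=:\eta.
\]
Consequently $|g\,1\{\widetilde g>0\}-\sigma(g)|\le\eta$ at $\theta$. Let $e_j$ be the largest difference between the polynomials $g$ selected in round $j$ of the modified procedure and the corresponding values in the true network. Then $e_1=0$ and $e_{j+1}\le BT(e_j+\eta)$. The last observed value therefore differs from $f_\theta(\bx_i)-y_i$ by at most
\[
e_{L+1}+\eta\le(BT+1)^L\eta\le G^2\delta^r\le\varepsilon/2.
\]

\emph{Step 2: counting.} Each $\widetilde g$ still contains the shift of its own neuron. Parameters that are strict for all net points are thus dense in $[-B,B]^N$, and we may pass to one at a cost of $\varepsilon/2$ in the outputs. Lemma \ref{lem:records}, with a single block of size $N$, gives
\[
\log\Pi(\cF_B(L,T),m,\varepsilon)\le N\log(3B/\delta)+N\log(2e^2rmN)+(L+1)N\log(4erT).
\]
Take $m\ge K$ and $\varepsilon=c_1m^{-\beta/d}/3$. Since $\log K\lesssim L\log T$, we have $r\lesssim\log(eB)+\log(em/K)$. The right side is then at most a constant times $K\log(em/K)$, and Lemma \ref{lem:lower} proves (\ref{eq:weights}).

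\emph{Step 3: the upper bound.} Theorem 3.1 of \cite{na26} provides an integer $C$, depending on $\beta$ and $d$, with the following property. For $T'\ge2$ and $L'\ge1$, networks of width $CT'$, depth $CL'$ and parameters in $[-1,1]$ approximate his unit H\"older ball with uniform error $\lesssim(T'^2L'^2\log T')^{-\beta/d}$. That ball contains $\Lambda^\beta(F,\Omega)/(\sqrt dF)$. Take $T'=\lfloor(T-1)/C\rfloor$ and $L'=\lfloor L/C\rfloor$. Realize the output shift by one constant neuron, pad with identity layers and zero weights, and multiply the output weights by $\sqrt dF$. This gives $\cE(\cF_B(L,T))\lesssim(T^2L^2\log T)^{-\beta/d}$. For $B\le\exp(T^a)$ this matches (\ref{eq:weights}), and Lemma \ref{lem:reduction} applies.
\end{proof}

In Lemma \ref{lem:growth}, the factor $\log m$ multiplies only the number of parameters. This allows the pilot estimator to be replaced by least squares without a logarithmic loss. Assumption \ref{A0} is not needed here.

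\begin{theorem}\label{thm:lse}
Let $|Y_i|\le H$ almost surely for a fixed $H\ge1$, let $\bX_i$ have any distribution on $\Omega$, and let $f_0=\ev(Y_i|\bX_i=\cdot)\in\Lambda^\beta(F,\Omega)$. Take a measurable minimizer, up to $1/n$, of the empirical mean squared error over $\cF(L,\bp)$, and let $\widehat f$ be its truncation to $[-H,H]$. If $n\ge2$, $p_1,\ldots,p_L\ge p_*$ and $1\le s\le L-2$, then
\[
\ev\|\widehat f-f_0\|_{L^2}^2\lesssim\frac{\Kup(\bp)+N\log n}{n}+\Klo_s(\bp)^{-2\beta/d}+(p_1\cdots p_s)^{-\gamma}.
\]
In particular, the risk is $\lesssim\rho_n$ for $\bp=\bp^*$ if $T\ge T_0$, $L\ge L_0$ and $T^2L^3\log T\asymp n^{d/(2\beta+d)}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lse}]
Let $\mathcal N$ be the largest covering number of the truncated class, at radius $1/(40Hn)$, in the empirical $L^1$ norm of any $n$ points. Pair each point with every threshold in a grid of $[-H,H]$ that contains $\pm H$ and has mesh at most $1/(80Hn)$. This can be done with $m\lesssim n^2$ pairs. If two networks share an element of $\Sigma$, then at each point no threshold lies strictly between their values. Their truncations thus differ by at most the mesh. Lemma \ref{lem:growth} gives $\log\mathcal N\lesssim\Kup(\bp)+N\log n$.

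Write $\Delta_n(g)=n^{-1}\sum_i\{(Y_i-g(\bX_i))^2-(Y_i-f_0(\bX_i))^2\}$. Theorem 11.4 of \cite{gkkw02} gives, for $t>0$,
\[
\mathbb P\Big(\|\widehat f-f_0\|_{L^2}^2\ge2\Delta_n(\widehat f)+t+1/n\Big)\le14\,\mathcal N\exp\Big(-\frac{nt}{2568H^4}\Big).
\]
Truncation does not increase the empirical error, so $\ev\Delta_n(\widehat f)\le\inf_{g\in\cF(L,\bp)}\|g-f_0\|_{L^2}^2+1/n$. Integrate the tail bound and apply Lemma \ref{lem:approx} to get the first claim. For $\bp^*$, use (\ref{eq:Kup}), the bound $N\log n\lesssim T^2L^2\log(TL)\lesssim T^2L^3\log T$, and the first paragraph of the proof of Theorem \ref{thm:budget}.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:components}}

We combine a critical point argument in the manner of \cite{mi64} with the multihomogeneous B\'ezout theorem \citep{ms87}. The latter implies that $N$ polynomial equations on $\mathbb C^N$, each of degree at most $2r$ in each block, have at most $(2r)^NN!/\prod_\ell N_\ell!$ isolated solutions. By the multinomial theorem this number is at most $\mathcal B$.

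Let $G$ be the sum of the squares of the given polynomials. The real algebraic set $\{G=0\}$ has finitely many components, and they are closed. Choose a point $z_i$ in each, and put $\varrho=1+\max_i\|z_i\|_2$. The components meet the closed ball of radius $\varrho+1$ about the origin in disjoint compact sets. Take disjoint open neighbourhoods $O_i$ of these sets. For small $\varepsilon>0$, we have $G>\varepsilon\varrho^2$ on the part of the ball outside $\bigcup_iO_i$.

By Sard's theorem, the map $\theta\mapsto\theta+\nabla G(\theta)/(2\varepsilon)$ has a regular value $v$ with $\|v\|_2<1$. Put $G_v(\theta)=G(\theta)+\varepsilon\|\theta-v\|_2^2$. The compact set $\{G_v\le\varepsilon\varrho^2\}$ contains every $z_i$, lies in the ball, and is covered by the $O_i$. Its intersection with each $O_i$ is therefore compact and nonempty, so $G_v$ attains its minimum over $O_i$. The minimizers are distinct solutions of
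\[
\theta+\nabla G(\theta)/(2\varepsilon)=v.
\]
The Jacobian is nonsingular at each of them, so they are isolated in $\mathbb C^N$. These equations have degree at most $2r$ in each block. Hence there are at most $\mathcal B$ components. \qed

\subsection{Index of Symbols}
\begin{itemize}
\item $\rho_n$, $R_n(\cF)$, $\cE(\cF)$: the unrestricted minimax rate, the minimax risk over $\cF$, and the approximation error of $\cF$.
\item $N_\ell$, $N$: the number of parameters in layer $\ell$ and in the whole network.
\item $\Klo_s$, $\Kup$: the capacities in the upper and lower risk bounds; see Section \ref{sec:prelim}.
\item $s$: the number of layers that read the input; see Lemma \ref{lem:front}.
\item $M$, $I(\bx)$, $\nu(I)$: the grid size, the cell index and its digits.
\item $\Xi$, $A$: the alphabet of increments and its size; see Lemma \ref{lem:code}.
\item $D_\ell$, $\Theta_\ell$, $\Psi_j$: run lengths, tables and decoders; see Lemma \ref{lem:approx}.
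\item $\Pi(\cF,m,\varepsilon)$: the number of sign patterns at margin $\varepsilon$; see Section \ref{sec:lower}.
\end{itemize}

\end{document}
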